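# GENERATING ALL FACETS OF KNAPSACK AND OTHER MONOTONE POLYHEDRA WITH SPARSE VERTICES

Claude

*Autonomous unpublished manuscript*

We give a test, based on minimal covers, for whether a list of valid inequalities completely describes a packing or covering polyhedron. It yields a procedure that lists all facets, in incremental polynomial time whenever the vertices have a bounded number of nonzero coordinates and linear optimization is available. For a 0–1 knapsack polytope, or any other down-monotone 0–1 polytope, with $v$ vertices and $f$ facets, the total time is $(v+f)^{O(\log^2 v)}$. For the general integer knapsack polytope with $n$ items and weights at most $\Delta$, it is $(n+f)^{O(\log^2 2\Delta)}$ times a polynomial in the input length. A similar bound holds for Gomory's corner polyhedra.

## 1. Introduction: Complete lists of facets

Let $N=\{1,\dots,n\}$, $n\ge 2$, and let $P$ be the convex hull of the 0–1 solutions of

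$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where $0<a_j\le a_0$. This *knapsack polytope* is an instance of a *monotone 0–1 polytope*. By this we mean the convex hull of the incidence vectors of a family of *feasible sets* that contains all singletons and is closed under taking subsets. Multidimensional knapsack polytopes and stable set polytopes are further instances. An infeasible set is a *cover*.

Balas [3], Hammer, Johnson and Peled [19], and Wolsey [26] characterized the facets of the knapsack polytope with coefficients 0 or 1. Balas also found a larger class, and gave a procedure that generates it from minimal covers. Padberg's lifting [23] and the work of Balas and Zemel [5] produce more facets. These classes do not exhaust the facets, and recognizing an arbitrary knapsack facet is $D^p$-complete, as Chen and Zhu [9] proved.

We ask for a procedure that generates *every* facet and recognizes when it has finished. Since there may be exponentially many facets, the time must be measured against the length of the output. The usual measure is the number of vertices plus the number of facets, and the task is then the *convex hull problem*.

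The convex hull problem has polynomial algorithms for simplicial and for simple polytopes [2, 7]. The reverse task, listing vertices from inequalities, can also be done in time polynomial in input and output for network polyhedra [24], 0–1 polytopes [8], and totally unimodular 0–1 covering systems [14]. On degenerate polytopes the standard methods can take superpolynomial time [1], and for unbounded polyhedra vertex enumeration is NP-hard [20]. To my knowledge, no quasi-polynomial bound was available for listing the facets of monotone 0–1 polytopes, or even of knapsack polytopes.

Theorem 1 below implies that minimal covers suffice to detect any gap in a description of a monotone 0–1 polytope. Suppose that feasible sets have at most $r$ elements, and that a list of valid inequalities contains the bounds $x_j\le 1$ but does not describe $P$. Then a new cut arises from one minimal cover and at most $2r$ listed inequalities for each element of that cover. This number depends neither on $n$ nor on the coefficients of the missing facets. Theorem 2 turns the result into a procedure, with the following consequences. Here $f$ is the number of facets.

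* The convex hull problem for all monotone 0–1 polytopes is solvable in quasi-polynomial time. The time is polynomial in $n+f$ if the maximal feasible sets all contain, or all omit, a bounded number of items (Corollaries 1 and 2).
* The facets of a general integer knapsack polytope can be listed in time quasi-polynomial in the input length, $f$, and the largest weight. The same holds for corner polyhedra, with the order of the group in place of the largest weight (Corollaries 3 and 4).
* If $A\ge 0$ has a bounded number of nonzeros in each row, the vertices of $\{y\ge 0: Ay\ge \mathbf 1\}$ can be listed in incremental polynomial time (Corollary 5).

For a general 0–1 knapsack polytope we do not obtain a bound quasi-polynomial in $n+f$ alone. That question remains open.

Three earlier ideas enter the proof. Our cuts are an instance of Balas's disjunctive principle [4]. Counting tight vectors in a minimal counterexample follows the work of Padberg [22] on imperfect matrices and of Lehman [21] on nonideal matrices; see also Seymour [25]. Finding a missing object by combining boundedly many known ones parallels the algorithm of Eiter and Gottlob [13] for transversals of hypergraphs with bounded edge size. That algorithm, like the quasi-polynomial one of Fredman and Khachiyan [15], lists 0–1 vectors only, whereas facets have arbitrary rational coefficients.

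## 2. A test for completeness based on minimal covers

The argument does not use integrality, so we give it for a wider class. A polyhedron $P\subseteq\mathbf R^N_+$ will be called *monotone* if it is of one of two types.

* *Packing type:* $P$ is a polytope of dimension $n$, and $0\le y\le x\in P$ implies $y\in P$.
* *Covering type:* $P$ is nonempty, and $y\ge x\in P$ implies $y\in P$.

Introduce an extra coordinate $x_0$. The *generators* of $P$ are the vectors $(x_0,x)=(1,x)$, where $x$ is a vertex of $P$. In the covering case they also include $(0,e_j)$ for $j\in N$, where $e_j$ is the $j$th unit vector. Let $r\ge 1$ be an upper bound on the number of nonzero coordinates of a vertex.

Call $C\subseteq N$ a *cover* if every generator has $x_j=0$ for some $j\in C$. For a monotone 0–1 polytope this agrees with the definition in Section 1. Every set of more than $r$ elements is a cover, and every cover has at least two elements.

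**Proposition 1.** *Let $C$ be a cover, and for each $j\in C$ let $\alpha^jx\le\alpha^j_0$ be valid for $P$. Put*

$$\beta_i=\min_{j\in C-\{i\}}\alpha^j_i\quad(i\in N),\qquad \beta_0=\max_{j\in C}\alpha^j_0 . \tag{2}$$

*Then $\beta x\le\beta_0$ is valid for $P$.*

**Proof.** Let $(x_0,x)$ be a generator, and choose $j\in C$ with $x_j=0$. Since $\beta_i\le\alpha_i^j$ for $i\ne j$,

$$\beta x\le\alpha^jx\le\alpha^j_0x_0\le\beta_0x_0 .$$

For $x\in P$, the vector $(1,x)$ is a nonnegative combination of generators. ∎

We call (2) the *merger* of the inequalities $\alpha^jx\le\alpha^j_0$ along $C$.

Let $\mathcal L$ be a finite list of inequalities valid for $P$, and put

$$Q=\{x\ge0:\ x\text{ satisfies every member of }\mathcal L\}.$$

In the packing case we assume that $Q$ is bounded. In the covering case every valid inequality $\alpha x\le\alpha_0$ has $\alpha\le0$. In both cases, therefore, $P$ and $Q$ have the same recession cone.

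For $V\subseteq N$, let $P_V$ and $Q_V$ be the sets of points of $P$ and $Q$ that vanish outside $V$. We regard them as subsets of $\mathbf R^V$. By monotonicity, $P_V$ is either empty or of dimension $|V|$.

Let $K$ be the cone spanned by the generators, and let

$$L=\{(x_0,x)\ge0:\ \alpha x\le\alpha_0x_0\ \text{ for all }(\alpha,\alpha_0)\in\mathcal L\}.$$

Define $K_V$ and $L_V$ by setting $x_i=0$ for $i\in N-V$. Since generators are nonnegative, $K_V$ is spanned by the generators it contains. The sections of $K$ and $L$ at $x_0=1$ are $P$ and $Q$, and their sections at $x_0=0$ coincide. Hence

$$P_V=Q_V\quad\text{if and only if}\quad K_V=L_V. \tag{3}$$

**Lemma 1.** *Let $\bar x\in Q_V-P_V$. There are $\pi\in\mathbf R^V$ and $\pi_0$ such that*

(i) $\pi\bar x>\pi_0$;

(ii) $\pi x\le\pi_0x_0$ *on* $K_V$;

(iii) *equality holds in* (ii) *on a set $B$ of $|V|$ linearly independent generators in $K_V$.*

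**Proof.** If $P_V\neq\emptyset$, it has dimension $|V|$, so $\bar x$ violates an inequality $\pi x\le\pi_0$ defining a facet of $P_V$. The corresponding facet of $K_V$ has dimension $|V|$ and is spanned by generators.

If $P_V=\emptyset$, then $P$ is of covering type, and the generators in $K_V$ are exactly the vectors $(0,e_j)$, $j\in V$. Take these for $B$, with $\pi=0$ and $\pi_0=-1$. ∎

With this notation, let $d_j$ be the number of members of $B$ with $x_j>0$.

**Lemma 2.** *Let $j\in V$, and suppose that $P_{V-\{j\}}=Q_{V-\{j\}}$. Then some nonnegative combination $\alpha^jx\le\alpha^j_0$ of at most $d_j$ members of $\mathcal L$ satisfies*

$$\alpha^j_i\ge\pi_i\quad(i\in V-\{j\}),\qquad \alpha^j_0\le\pi_0. \tag{4}$$

**Proof.** Put $W=V-\{j\}$. We work in the space with coordinates $x_0$ and $x_i$, $i\in W$, which has dimension $|V|$. By (ii) and (3), the linear form

$$h=\pi_0x_0-\sum_{i\in W}\pi_ix_i$$

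is nonnegative on $K_W=L_W$. By the theorems of Farkas and Carathéodory, $h$ is a combination, with positive multipliers, of linearly independent forms chosen from

$$\alpha_0x_0-\sum_{i\in W}\alpha_ix_i\quad\big((\alpha,\alpha_0)\in\mathcal L\big)\qquad\text{and}\qquad x_i\quad(i\in W\cup\{0\}).$$

If $h=0$, the combination is empty.

Exactly $|V|-d_j$ members of $B$ lie in $K_W$. On each of them $h$ is zero and every chosen form is nonnegative, so every chosen form is zero. The forms vanishing on these independent vectors make up a space of dimension $d_j$. Thus at most $d_j$ forms were chosen.

Discard the chosen coordinate forms, and apply the remaining multipliers to the corresponding members of $\mathcal L$, taken in all $n$ variables. Call the result $\alpha^jx\le\alpha^j_0$. If $\nu_i\ge0$ is the multiplier of the form $x_i$, comparison of coefficients gives $\alpha^j_i=\pi_i+\nu_i$ for $i\in W$, and $\alpha^j_0=\pi_0-\nu_0$. ∎

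**Theorem 1.** *Let $P$ be monotone, with at most $r$ nonzero coordinates in each vertex, and let $\mathcal L$ and $Q$ be as above. Then $Q=P$ if and only if both of the following hold.*

(a) *$Q_V=P_V$ for every $V\subseteq N$ that is not a cover.*

(b) *For every minimal cover $C$, and all inequalities $\alpha^jx\le\alpha^j_0$, $j\in C$, each a nonnegative combination of at most $2r$ members of $\mathcal L$,* *the merger* (2) *is valid for $Q$.*

*If $P$ is a monotone 0–1 polytope and $Q\subseteq[0,1]^N$, then* (a) *always holds.*

**Proof.** If $Q=P$, then (a) is immediate and (b) follows from Proposition 1.

Conversely, suppose that (a) holds and $Q\ne P$. Choose $V$ minimal under inclusion with $Q_V\neq P_V$. By (a), $V$ is a cover. Take $\bar x\in Q_V-P_V$, and let $\pi,\pi_0,B$ be as in Lemma 1.

We claim that

$$J=\{j\in V:\ d_j\le2r\}$$

is a cover. If $|V|\le2r$, then $d_j\le|B|\le2r$ for every $j$, so $J=V$. Suppose that $|V|>2r$. Each generator has at most $r$ nonzero coordinates in $N$, so

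$$\sum_{j\in V}d_j\le r|B|=r|V|.$$

Hence at most $|V|/2$ indices have $d_j>2r$. It follows that $|J|\ge|V|/2>r$, which proves the claim.

Let $C\subseteq J$ be a minimal cover. By the minimality of $V$, Lemma 2 applies to each $j\in C$. It gives a combination $\alpha^jx\le\alpha_0^j$ of at most $2r$ members of $\mathcal L$ satisfying (4). Let $\beta x\le\beta_0$ be the merger of these inequalities.

If $i\in V$ and $j\in C-\{i\}$, then $i\in V-\{j\}$, so $\alpha^j_i\ge\pi_i$. Therefore $\beta_i\ge\pi_i$ for all $i\in V$. Also $\beta_0\le\pi_0$. Since $\bar x$ is nonnegative and vanishes outside $V$,

$$\beta\bar x\ge\pi\bar x>\pi_0\ge\beta_0.$$

Thus (b) fails.

For the last assertion, a set $V$ that is not a cover is feasible. Then $P_V=[0,1]^V\supseteq Q_V\supseteq P_V$. ∎

**Remark.** The set $V$ in the proof may be large, and there are exponentially many possibilities for it. The point of condition (b) is that $V$ does not occur in it. The vectors $\alpha^j$ may disagree arbitrarily outside $V$. Their minimum is nevertheless valid in all $n$ variables, because $C$ is a cover.

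**Example 1.** Let $P$ be the knapsack polytope of

$$2x_1+x_2+x_3+x_4\le3. \tag{5}$$

Let $\mathcal L$ consist of the bounds $x_j\le1$ and the three minimal cover inequalities $x_1+x_j+x_k\le2$, where $2\le j<k\le4$. The point $(\tfrac23,\tfrac23,\tfrac23,\tfrac23)$ lies in $Q$ and violates (5).

Inequality (5) defines a facet, with tight sets $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,3,4\}$. Its restriction to a proper subset $V$ never defines a facet of $P_V$. So it cannot be obtained by lifting variables fixed at zero.

The degrees are $(d_1,d_2,d_3,d_4)=(3,2,2,2)$. Table 1 recovers (5) along the cover $C=\{1,2,3\}$. A dash marks an entry ignored in (2).

Table 1

| $j$ | Members of $\mathcal L$ added | $\alpha^j_1$ | $\alpha^j_2$ | $\alpha^j_3$ | $\alpha^j_4$ | $\alpha^j_0$ |
|---|---|---|---|---|---|---|
| 1 | $x_2\le1,\ x_3\le1,\ x_4\le1$ | – | 1 | 1 | 1 | 3 |
| 2 | $x_1\le1,\ x_1+x_3+x_4\le2$ | 2 | – | 1 | 1 | 3 |
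| 3 | $x_1\le1,\ x_1+x_2+x_4\le2$ | 2 | 1 | – | 1 | 3 |
| | Merger | 2 | 1 | 1 | 1 | 3 |

## 3. A procedure for generating all facets

Let $P$ now be rational, and let $\varphi$ be a known bound on the encoding length of its facet inequalities. We assume an oracle for linear optimization over $P$.

We use the following result of Grötschel, Lovász and Schrijver [18, Sections 6.4 and 6.5]. Given a full-dimensional polyhedron in this form and a rational point $z$, one can either establish that $z\in P$ or find a facet inequality violated by $z$. The number of steps and oracle calls is polynomial in $n$, $\varphi$ and the length of $z$. We call this *separating* $z$.

A facet is *trivial* if it is defined by some $x_j\ge0$. The inequality $x_j\ge0$ defines a facet exactly when $\min_{x\in P}x_j=0$, so the trivial facets are easy to find.

Let $c\ge2$ be an upper bound on the size of a minimal cover. We may take $r\le n$ and $c\le r+1$, and the value $c=r+1$ is always admissible. The procedure is as follows.

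**(0)** In the covering case, let $\mathcal L$ be empty. In the packing case, compute $u_j=\max_{x\in P}x_j$ for each $j$, and separate $(u_j+1)e_j$. Let $\mathcal L$ consist of the distinct facets found.

**(1)** Take as *candidates* all vertices of $Q$ with at most $r$ nonzero coordinates.

**(2)** Consider each $C\subseteq N$ with $2\le|C|\le c$, and each choice of $k$ pairs from $C\times\mathcal L$, where $1\le k\le2rc$. Give the pairs multipliers $\mu_1,\dots,\mu_k$. Let $\alpha^j(\mu)x\le\alpha^j_0(\mu)$ be the resulting combination of the inequalities paired with $j$.

Find every $\mu\ge0$ that is the unique solution of $\sum_p\mu_p=1$ together with some $k-1$ of the equations

$$\mu_p=0\quad(1\le p\le k),\qquad \alpha^j_i(\mu)=\alpha^{j'}_i(\mu)\quad(j,j'\in C,\ i\in N\cup\{0\}). \tag{6}$$

For each such $\mu$, form $\beta$ by (2). If $\beta x$ is bounded above on $Q$, add one maximizing vertex of $Q$ to the candidates.

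**(3)** Separate the candidates. If all lie in $P$, stop. Otherwise add one violated facet inequality to $\mathcal L$, discard the candidates, and return to (1).

The procedure does not check whether $C$ is a cover. Other sets merely supply additional candidates.

**Theorem 2.** *Let $P$ be a rational monotone polyhedron, given by an optimization oracle and the bounds $r,c,\varphi$. The procedure lists each nontrivial facet exactly once. After $\ell$ facets have been listed, it finds another or stops within*

$$(n+\ell)^{O(rc)}\,\varphi^{O(1)} \tag{7}$$

*steps and oracle calls. In particular, the exponent can always be taken to be $O(r^2)$.*

**Proof.** Consider Step (0) in the packing case. If a facet inequality has a negative coefficient for $x_i$, monotonicity forces $x_i=0$ on the facet. So nontrivial facets have nonnegative coefficients. The facet found for $j$ has a positive coefficient for $x_j$, since it is satisfied by $0$ and violated by $(u_j+1)e_j$. Hence $Q$ is bounded, as Section 2 requires.

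A facet added in Step (3) is violated by a point of $Q$. It is therefore new and nontrivial, and the procedure terminates.

We show that if $Q\ne P$, some candidate lies outside $P$. Suppose that all candidates from Step (1) lie in $P$. If $|V|\le r$, every vertex of the face $Q_V$ is such a candidate. Since $P$ and $Q$ have the same recession cone, $Q_V=P_V$. Sets that are not covers have at most $r$ elements, so condition (a) of Theorem 1 holds.

Consequently (b) fails. Thus for one of the choices of $C$ and of pairs in Step (2), the set $C$ is a cover, and there is $\bar x\in Q$ for which

$$\gamma(\mu)=\beta(\mu)\bar x-\beta_0(\mu)$$

is positive at some $\mu\ge0$. The function $\gamma$ is positively homogeneous, so it is positive somewhere on the simplex $\{\mu\ge0:\sum_p\mu_p=1\}$.

The hyperplanes (6) divide this simplex into polytopes. On each of them, every minimum and maximum in (2) is attained at a fixed index, so $\gamma$ is linear there. Hence $\gamma$ is positive at a vertex $\mu^*$ of one of these polytopes. This vertex is among the vectors found in Step (2).

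By Proposition 1, $\beta(\mu^*)x\le\beta_0(\mu^*)$ is valid for $P$. The recession cones agree, so $\beta(\mu^*)x$ is bounded above on $Q$. Its maximum exceeds $\beta_0(\mu^*)$, and the corresponding candidate is outside $P$.

It follows that $Q=P$ on termination. As $P$ is full-dimensional, $\mathcal L$ then contains all nontrivial facets.

It remains to count. A vertex in Step (1) is determined by its support and at most $r$ members of $\mathcal L$. So it suffices to solve and check at most $(n+1)^r(\ell+1)^r$ linear systems.

In Step (2) there are at most $(n+1)^c$ sets $C$, and at most $(c\ell+1)^{2rc}$ choices of pairs for each. Each choice gives at most $(2rc+(n+1)c^2)^{2rc}$ systems from (6). The total is $(n+\ell)^{O(rc)}$.

All listed inequalities define facets. The multipliers, objective vectors and candidates therefore have length polynomial in $n$ and $\varphi$. Each system calls for at most one linear program over $Q$ and one separation. This proves (7). ∎

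In the next two corollaries a monotone 0–1 polytope is given by a test for feasibility of sets, such as (1), and each test counts as one step. A list of the vertices also provides such a test.

**Corollary 1.** *Let $P$ be a monotone 0–1 polytope with $v$ vertices and $f$ facets, and let $r$ be the largest size of a feasible set. All facets can be listed in time*

$$(n+f)^{O(r^2)},\qquad\text{and hence in time}\qquad(v+f)^{O(\log^2v)}.$$

*For the stable set polytope of a graph, the bounds improve to $(n+f)^{O(r)}$ and $(v+f)^{O(\log v)}$.*

**Proof.** Generate the feasible sets by adding one item at a time. This takes time polynomial in $v$ and determines $r$. Optimization is then done by inspection, and Cramer's rule gives a bound $\varphi$ polynomial in $n$. Now apply Theorem 2, using

$$n<v,\qquad 2^r\le v\le(n+1)^r.$$

For a graph the minimal covers are the edges, so we may take $c=2$. ∎

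**Example 2.** A bound on $r$ does not bound $f$ by a polynomial in $v$. Delete a perfect matching from the complete graph on an even number $n$ of nodes. The stable set polytope has $r=2$ and $v=1+3n/2$. Each of the $2^{n/2}$ maximal cliques defines a facet.

The next corollary treats the opposite extreme, in which $v$ is exponential in $n$.

**Corollary 2.** *Let $P$ be a monotone 0–1 polytope with $f$ facets, and suppose that every maximal feasible set omits at most $s$ items, for a given $s\ge1$. All facets can be listed in time $(n+f)^{O(s^3)}$.*

**Proof.** The polyhedron

$$D=\{\mathbf 1-x:x\in P\}+\mathbf R^N_+$$

is of covering type. Its vertices are incidence vectors of complements of maximal feasible sets. They have at most $s$ nonzero coordinates, and we can optimize over $D$ by inspecting at most $(n+1)^s$ sets. Moreover, $P=\{x\ge0:\mathbf 1-x\in D\}$. So the facets of $P$ are obtained from those of $D$ by adding nonnegativity and removing redundant inequalities.

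We bound the number of nontrivial facets of $D$. Substituting $y=\mathbf 1-x$ in one of them gives an inequality $\pi x\le\pi_0$, with $\pi\ge0$, valid for $P$. Let $V$ be the support of $\pi$. The facet of $D$ is generated by its vertices and the directions $e_j$, $j\notin V$. The projections of its vertices to $\mathbf R^V$ therefore have affine dimension $|V|-1$. Hence $\pi x\le\pi_0$ defines a facet of $P_V$.

By Padberg's lifting theorem [23], some facet $\pi'x\le\pi_0$ of $P$ has $\pi'\ge0$ and agrees with $\pi$ on $V$. Take a maximal feasible set $X$ with $\sum_{j\in X}\pi_j=\pi_0$. Validity forces $\pi'_j=0$ for $j\in X-V$. So $\pi$ arises from $\pi'$ by setting at most $s$ coefficients to zero.

Thus $D$ has at most $(n+1)^sf$ nontrivial facets, and Theorem 2 gives the result. ∎

## 4. Integer knapsacks, corner polyhedra and sparse systems

When integer variables have no upper bounds, small constraint coefficients make all vertices sparse, however large the feasible solutions are. The pigeonhole argument for this is known from Gomory [17] and Eisenbrand and Shmonin [11]. Berndt, Jansen and Klein [6] use such sparsity to enumerate vertices. Theorem 2 allows us to enumerate facets.

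**Corollary 3.** *Let $A$ be an $m\times n$ matrix with entries in $\{0,1,\dots,\Delta\}$ and no zero column, and let $b\in\mathbf Z^m$. Let $P$ be either*

$$\operatorname{conv}\{x\in\mathbf Z^n_+:Ax\le b\}\qquad\text{or}\qquad\operatorname{conv}\{x\in\mathbf Z^n_+:Ax\ge b\}.$$

*If $P$ has dimension $n$ and $f$ facets, they can be listed in time*

$$(n+f)^{O(m^2\log^2(2m\Delta))}$$

*times a polynomial in the input length. For the general integer knapsack polytope, $m=1$ and the exponent is $O(\log^22\Delta)$, whatever the capacity.*

**Proof.** In either case $P$ is monotone. Let $x$ be a vertex with support $S$. Suppose that two distinct subsets of $S$ give the same sum of columns of $A$, and let $z$ be the difference of their incidence vectors. Then $x+z$ and $x-z$ are distinct feasible integer points, a contradiction. Hence

$$2^{|S|}\le(|S|\Delta+1)^m,$$

and we may take $r=O(m\log(2m\Delta))$.

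Eisenbrand and Weismantel [12] solve integer programs with $m$ equations, nonnegative variables and matrix entries of absolute value at most $\Delta$ in time $(2m\Delta)^{O(m)}$ times a polynomial in the input length. After adding slack variables, this provides the oracle. The facets of an integer hull have encoding length polynomial in that of the defining system, so Theorem 2 applies. ∎

**Corollary 4.** *Let $G$ be an abelian group of finite order $g\ge2$, given by its addition table, and let $h_0,h_1,\dots,h_n\in G$. If the corner polyhedron*

$$P=\operatorname{conv}\Big\{x\in\mathbf Z^n_+:\sum_{j\in N}x_jh_j=h_0\Big\}$$

*is nonempty and has $f$ facets, they can be listed in time $(n+f)^{O(\log^2g)}$.*

**Proof.** Adding $ge_j$ to a solution gives another solution, so $P$ is of covering type. As in the preceding proof, the subsets of the support of a vertex have distinct sums in $G$. The support therefore has at most $\log_2g$ elements.

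Minimizing a nonnegative objective over $P$ is a shortest path problem on $G$, and any other objective is unbounded below. Vertices have coordinates less than $g$, so $\varphi$ is polynomial in $n$ and $\log g$. Apply Theorem 2. ∎

By polarity we also obtain a result on vertex enumeration. A vertex is *maximal* if no other point of the polyhedron is coordinatewise at least as large.

**Corollary 5.** *Let $A$ be a nonnegative rational matrix with $n$ columns, no zero row or column, and at most $r$ nonzeros in each row. The vertices of*

$$\{y\ge0:Ay\ge\mathbf 1\}$$

*can be listed so that, after $\ell$ have been found, the next is found or the list is shown to be complete in time $(n+\ell)^{O(r^2)}$ times a polynomial in the length of $A$. The same holds for the maximal vertices of $\{y\ge0:Ay\le\mathbf 1\}$.*

**Proof.** Let $R$ be the convex hull of the rows of $A$. By blocking and antiblocking duality [16], the required vectors $y$ correspond bijectively to the following facets:

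* in the first case, the nontrivial facets $yx\ge1$ of $R+\mathbf R^N_+$;
* in the second, the nontrivial facets $yx\le1$ of $(R-\mathbf R^N_+)\cap\mathbf R^N_+$.

Both polyhedra are monotone. Their vertices are rows of $A$, in the second case possibly with some entries replaced by zero. Optimization is done by inspecting the rows. Apply Theorem 2. ∎

**Remark.** Two restrictions above cannot be removed unless $\mathrm P=\mathrm{NP}$.

First, Corollary 5 does not extend to sparse systems with arbitrary signs. Introducing variables for partial sums turns any system into one with at most three nonzeros per row, without changing the polyhedron up to affine isomorphism. Khachiyan, Boros, Borys, Elbassioni and Gurvich [20] showed that the vertices of a general polyhedron cannot be listed in time polynomial in input and output unless $\mathrm P=\mathrm{NP}$.

Second, the facets of a general monotone 0–1 polytope cannot be listed in time polynomial in $f$ and the length of a defining integer program. Ding, Feng and Zang [10] proved it co-NP-complete to decide, for an $m\times n$ matrix $A$ of zeros and ones, whether $\{y\ge0:Ay\ge\mathbf 1\}$ is integral. Remove the variables forced to be one and complement the rest. The 0–1 solutions then span a monotone polytope. It is described by the given inequalities and the bounds exactly in the integral case, and then has at most $m+2n$ facets. Running a hypothetical algorithm for the time allowed by that number of facets would decide integrality.

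This second obstruction uses many constraints. It leaves open whether the facets for the single 0–1 constraint (1) can always be listed in time polynomial, or quasi-polynomial, in their number and the input length.
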